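\documentclass[letterpaper,10pt,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\rms}[1]{\|#1\|_{\E}}
\newcommand{\ip}[1]{\langle #1\rangle}

\title{A Short Proof of Acceleration for Decentralized Stochastic Optimization Over Time-Varying Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

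\begin{abstract}
We study a network of agents who minimize the average of smooth strongly convex functions by sampling stochastic gradients and exchanging vectors with their neighbors. Rogozin, Bochko, Dvurechensky, Gasnikov and Lukoshkin proved accelerated oracle and communication bounds for this problem, in terms of the global condition number, on both static and time-varying graphs. We give a self-contained proof of their theorem that consists of a one-step inequality and a single induction. It needs no inexact oracle, no auxiliary algorithm and no estimate of accumulated errors. The method and the constants are those of the original theorem, with the parameters rounded to integers.
\end{abstract}

\section{Introduction}

A natural way to run an accelerated gradient method on a network is to follow every gradient step by several rounds of averaging between neighbors. The difficulty in analyzing such a scheme is a feedback loop. Disagreement between the agents spoils the gradient, and the next disagreement depends on how far the spoiled gradients have carried the iterates. This paper shows that the loop can be closed before anything is known about the rate of convergence.

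The problem under study is
\begin{equation}\label{eq:problem}
\min_{x\in\R^d} f(x)=\frac1n\sum_{i=1}^n f_i(x),\qquad f_i(x)=\E\,\mathbf f_i(x,\xi_i),
\end{equation}
with the assumptions of \cite{source}. Each $f_i$ is $\mu_i$-strongly convex, $\mu_i>0$. The stochastic gradient $\nabla\mathbf f_i(\cdot,\xi_i)$ is almost surely $L_i(\xi_i)$-Lipschitz, where $\E L_i(\xi_i)^2\le L_i^2$, and for all $x$
\[
\E\nabla\mathbf f_i(x,\xi_i)=\nabla f_i(x),\qquad
\E\norm{\nabla\mathbf f_i(x,\xi_i)-\nabla f_i(x)}^2\le\sigma_i^2 .
\]
At the minimizer $x^*$ of $f$ we have $\norm{\nabla\mathbf f_i(x^*,\xi_i)}\le M_\xi$. All samples are drawn independently. The local and global constants are
\[
L_l=\max_i L_i,\quad \mu_l=\min_i\mu_i,\quad
L_g=\frac1n\sum_i L_i,\quad \mu_g=\frac1n\sum_i\mu_i,\quad
\sigma_g^2=\frac1n\sum_i\sigma_i^2 .
\]
Thus every $f_i$ is $L_l$-smooth, $f$ is $L_g$-smooth and $\mu_g$-strongly convex, and $\mu_g\le L_g\le L_l$. Agent $i$ can sample only its own gradient. In communication round $t$ it can reach only its neighbors in an undirected graph $\mathcal G^t$.

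\subsection{Related work}

The theorem proved here is the main result of \cite{source}, which extends the deterministic result of \cite{towards}; see also the survey \cite{survey}. The proof in \cite{source} imports from \cite{towards} the construction of an inexact oracle in the sense of \cite{devolder}. It then extends the convergence theorem of \cite{stonyakin} to stochastic inexact oracles, and controls the accumulated error by an estimate from \cite{devolder}. Finally, it feeds the resulting rate back into a bound on the disagreement. We know of no other proof of this theorem.

Later papers treat other algorithms. For exact gradients, optimal methods on time-varying graphs are given in \cite{kovalev,lilin}. For stochastic gradients, Sun and Yuan \cite{sunyuan} analyze a close variant with two consensus calls per step, using the inexact model of \cite{jakovetic}. Kluger, Attia and Koren \cite{kluger} analyze a method with delayed gradients and handle strong convexity by restarts. Both works assume a static graph and a smoothness constant common to all agents.

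Each of our tools has appeared before. The potential function is the standard one for accelerated methods; see \cite{bansal}. Disagreement is treated as a gradient bias in \cite{mudag,kluger}. Cohen, Diakonikolas and Orecchia \cite[Lemmas 3.2 and 3.7]{cohen} keep the gradient error as an inner product with the new iterate and estimate its expectation as we do. Allowing each step an error proportional to its weight is a device of Nesterov \cite{universal}. Bounding one sequence by the potential and the other two by convexity is familiar from the similar triangles method \cite{stm}.

\subsection{Our contributions}

We combine these tools into a proof that omits most stages of the original one. Two observations make this possible.

First, the step with weight $\alpha^{k}$ increases the expected potential by at most $\frac9{16}\eps\alpha^{k}$. This follows directly from smoothness and strong convexity of $f$, so no inexact oracle is needed. The errors add up to $\frac9{16}\eps A^k$ by the very definition of $A^k=\alpha^1+\dots+\alpha^k$, so the estimate of $\sum_{i\le k}A^i/A^k$ is not needed either.

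Second, this bound keeps all iterates in one convex set that does not depend on $k$. Checking that the set is invariant is the only induction, and it uses no convergence rate. The growth of $A^k$ enters once, in the last lines of the proof.

\section{Preliminaries}

\subsection{Matrix notation}

A bold letter $\bz\in\R^{n\times d}$ denotes the matrix whose $i$-th row is the vector $z_i$ of agent $i$. We write $\bar z=\frac1n\sum_i z_i$ and $\bar\bz=\one\bar z^\top$, and $\norm{\cdot}$ is the Euclidean or Frobenius norm. The map $\bz\mapsto\bz-\bar\bz$ is an orthogonal projection. For random vectors and matrices we use the norm $\rms{Z}=(\E\norm Z^2)^{1/2}$. Logarithms are natural.

\subsection{Consensus procedure}

Communication round $t$ multiplies the current matrix by a mixing matrix $\bW^t$.

\begin{assumption}\label{as:mixing}
The entry $[\bW^t]_{ij}$ vanishes if $i\ne j$ are not adjacent in $\mathcal G^t$. Moreover, $\bW^t\one=\one$ and $\one^\top\bW^t=\one^\top$. For some integer $\tau\ge1$ and some $\lambda\in(0,1)$,
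\[
\norm{\bW^{t+\tau-1}\cdots\bW^{t}\bz-\bar\bz}\le(1-\lambda)\norm{\bz-\bar\bz}\qquad\text{for all $t$ and $\bz$.}
\]
\end{assumption}

On a \emph{time-varying} graph, $\mathrm{Consensus}(\bv,T)$ applies the next $T$ mixing matrices to $\bv$. Here $T$ is a multiple of $\tau$, and we put $\kappa=\tau/(2\lambda)$.

On a \emph{static} graph it uses Chebyshev acceleration \cite{scaman}. As usual for this procedure, $\bW$ is symmetric. Its eigenvalues on $\one^\perp$ lie in an interval $[a,\rho]$, where $\rho=\lambda_2(\bW)<1$ and $-1\le a<\rho$. Let $\varphi$ be the increasing affine map of $[a,\rho]$ onto $[-1,1]$, and let $C_T$ be the Chebyshev polynomial of degree $T$. Then
\[
\mathrm{Consensus}(\bv,T)=C_T(\varphi(\bW))\,\bv\,/\,C_T(\varphi(1)),
\]
which takes $T$ rounds. In this case we put $\chi=1/(1-\rho)$, $\kappa=\sqrt\chi$ and $\tau=1$.

\begin{lemma}\label{lem:mixing}
Let $\ell\ge2$ and $T\ge\tau\lfloor\kappa\ell/\tau\rfloor$. In both cases $\bu=\mathrm{Consensus}(\bv,T)$ satisfies
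\[
\bar u=\bar v,\qquad \norm{\bu-\bar\bu}\le\tfrac32\,e^{-\ell/2}\norm{\bv-\bar\bv}.
\]
\end{lemma}

This is the usual mixing estimate, with a factor $\frac32$ that pays for rounding $T$ down. It is verified in the Appendix.

\section{Algorithm and main result}

Put $\mu=\mu_g/2$ and $A^0=0$, and define $\alpha^{k+1}>0$, $A^{k+1}$ and $B^k$ by
\begin{equation}\label{eq:coef}
B^k=1+\mu A^k,\qquad A^{k+1}=A^k+\alpha^{k+1},\qquad 2L_g(\alpha^{k+1})^2=A^{k+1}B^k .
\end{equation}
In this notation the method of \cite{source} reads as follows.

\begin{algorithm}[H]
\caption{Decentralized stochastic accelerated gradient method \cite{source}}\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE $\bx^0=\bu^0$ with equal rows, batch size $r$, number of rounds $T$
\FOR{$k=0,1,2,\dots$}
\STATE $\by^{k+1}=(A^k\bx^k+\alpha^{k+1}\bu^k)/A^{k+1}$
\STATE $g_i^{k+1}=\frac1r\sum_{j=1}^r\nabla\mathbf f_i(y_i^{k+1},\xi_i^j)$ with fresh samples $\xi_i^j$, for $i=1,\dots,n$
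\STATE $\bv^{k+1}=(B^k\bu^k+\mu\alpha^{k+1}\by^{k+1}-\alpha^{k+1}\bg^{k+1})/B^{k+1}$
\STATE $\bu^{k+1}=\mathrm{Consensus}(\bv^{k+1},T)$
\STATE $\bx^{k+1}=(A^k\bx^k+\alpha^{k+1}\bu^{k+1})/A^{k+1}$
\ENDFOR
\end{algorithmic}
\end{algorithm}

Let $R=\norm{\bar u^0-x^*}$. We take $0<\eps\le4L_gR^2$, which is the range where the bounds below are nonnegative.

\begin{theorem}[Main result of \cite{source}]\label{th:main}
Put
\[
\delta'=\frac{n\eps}{32}\frac{\mu_g^{3/2}}{L_g^{1/2}L_l^2},\qquad
r_*=\frac{2\sigma_g^2}{n\eps\sqrt{L_g\mu_g}},\qquad
N_*=3\sqrt{\frac{L_g}{\mu_g}}\log\frac{4L_gR^2}{\eps}.
\]
Let $r\ge r_*$ be a positive integer, and let $T$ be $\kappa\log(D/\delta')$ rounded down to a multiple of $\tau$, where
\begin{equation}\label{eq:D}
\sqrt D=\Big(\frac{2L_l}{\sqrt{L_g\mu_g}}+1\Big)\sqrt{\delta'}
+\frac{2nM_\xi}{\sqrt{L_g\mu_g}}
+\frac{2L_l\sqrt n}{\mu_g}\Big[R^2+\frac{2}{\sqrt{L_g\mu_g}}\Big(\frac{\sigma_g^2}{4nL_gr^2}+\delta\Big)\Big]^{1/2}
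\end{equation}
and $\delta=\frac1{2n}\big(L_l^2/L_g+2L_l^2/\mu_g+L_l-\mu_l\big)\delta'$. Then Algorithm~\ref{alg:main} achieves
\begin{equation}\label{eq:goal}
\E f(\bar x^N)-f(x^*)\le\eps,\qquad \E\norm{\bx^N-\bar\bx^N}^2\le\delta'
\end{equation}
with $N=\lfloor N_*\rfloor$ if $\eps<L_gR^2/2$, and with $N=0$ otherwise. For $r=r_*$, the number of oracle calls per node is therefore
\begin{equation}\label{eq:oracle}
Nr\le\frac{6\sigma_g^2}{n\mu_g\eps}\log\frac{4L_gR^2}{\eps}.
\end{equation}
For every admissible $r$, the number of communication rounds is
\begin{equation}\label{eq:comm}
NT\le3\kappa\sqrt{\frac{L_g}{\mu_g}}\,\log\frac{4L_gR^2}{\eps}\,\log\frac{D}{\delta'},
\end{equation}
where $\kappa=\tau/(2\lambda)$ for time-varying graphs and $\kappa=\sqrt\chi$ for static graphs.
\end{theorem}

The batch size calls for two comments. The value printed in \cite{source} is $nr_*$, while the oracle count printed there corresponds to $r_*$. Allowing any $r\ge r_*$ covers both. Also, \cite{source} treats the batch size as a positive integer. If $r_*$ is not one, the choice $r=\lfloor r_*\rfloor+1$ adds at most $N_*$ to \eqref{eq:oracle}. This is the deterministic term of the complexity announced in the introduction of \cite{source}, and the case $\sigma_g=0$ shows that some such term must be present.

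\section{Analysis of the algorithm}

The analysis has two parts. We first estimate the change of a potential in one step. We then show that the iterates never leave a fixed convex set, and read off the theorem.

After a translation we may assume that $x^*=0$ and $f(x^*)=0$. The potential is
\[
\Phi^k=A^kf(\bar x^k)+\frac{B^k}2\norm{\bar u^k}^2 .
\]
Within step $k$ we drop the indices. The symbols $A,B,\bx,\bu,\Phi$ carry the index $k$, and the same symbols with a subscript $+$ carry the index $k+1$, as do $\alpha,\by,\bg,\bv$.

We record two simple bounds. By \eqref{eq:coef}, $2L_g\alpha^2=A_+B\le B_+^2/\mu$, so the step size satisfies
\begin{equation}\label{eq:step}
h:=\frac{\alpha}{B_+}\le\frac1{\sqrt{L_g\mu_g}} .
\end{equation}
Next, $\norm{\nabla\mathbf f_i(y_i,\xi_i^j)}\le M_\xi+L_i(\xi_i^j)\norm{y_i}$, and $\xi_i^j$ is independent of $y_i$. The triangle inequality gives $\rms{g_i}\le M_\xi+L_l\rms{y_i}$, and hence
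\begin{equation}\label{eq:grad}
\rms{\bg}\le\sqrt n\,M_\xi+L_l\rms{\by}.
\end{equation}
In particular, all iterates are square integrable, and all expectations below are finite.

\subsection{One step of the averaged method}

\begin{lemma}\label{lem:step}
Every step of Algorithm~\ref{alg:main} satisfies
\[
\E\Phi_+\le\E\Phi+\alpha\Big(\frac{\sigma_g^2}{nr\sqrt{L_g\mu_g}}+\frac{2L_l^2}{n\mu_g}\,\E\norm{\by-\bar\by}^2\Big).
\]
\end{lemma}

\begin{proof}
Let $p=\nabla f(\bar y)$. Lines 2 and 6 of the algorithm give
\[
A_+(\bar x_+-\bar y)=\alpha(\bar u_+-\bar u)=A(\bar x-\bar y)+\alpha(\bar u_+-\bar y).
\]
We use smoothness of $f$, and then convexity, strong convexity and \eqref{eq:coef}:
\begin{align}
A_+f(\bar x_+)
&\le A\big[f(\bar y)+\ip{p,\bar x-\bar y}\big]+\alpha\big[f(\bar y)-\ip{p,\bar y}\big]
+\alpha\ip{p,\bar u_+}+\frac{L_g\alpha^2}{2A_+}\norm{\bar u_+-\bar u}^2\notag\\
&\le Af(\bar x)-\mu\alpha\norm{\bar y}^2+\alpha\ip{p,\bar u_+}+\frac B4\norm{\bar u_+-\bar u}^2 .\label{eq:value}
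\end{align}
Consensus preserves averages, so $B_+\bar u_+=B\bar u+\mu\alpha\bar y-\alpha\bar g$. Take the inner product with $\bar u_+$, and use
\[
2\ip{\bar u,\bar u_+}=\norm{\bar u}^2+\norm{\bar u_+}^2-\norm{\bar u_+-\bar u}^2,\qquad
\ip{\bar y,\bar u_+}\le\norm{\bar y}^2+\tfrac14\norm{\bar u_+}^2 .
\]
Since $B_+=B+\mu\alpha$, the result is
\begin{equation}\label{eq:distance}
\Big(\frac{B_+}2+\frac{\mu\alpha}4\Big)\norm{\bar u_+}^2
\le\frac B2\norm{\bar u}^2+\mu\alpha\norm{\bar y}^2-\alpha\ip{\bar g,\bar u_+}-\frac B2\norm{\bar u_+-\bar u}^2 .
\end{equation}
Adding \eqref{eq:value} and \eqref{eq:distance}, we obtain
\begin{equation}\label{eq:pathwise}
\Phi_+\le\Phi+\alpha\Big(\ip{p-\bar g,\bar u_+}-\frac\mu4\norm{\bar u_+}^2\Big).
\end{equation}

Split $p-\bar g=b+\zeta$ into a bias and a noise,
\[
b=\frac1n\sum_i\big(\nabla f_i(\bar y)-\nabla f_i(y_i)\big),\qquad
\zeta=\frac1n\sum_i\big(\nabla f_i(y_i)-g_i\big).
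\]
For the bias, Young's inequality and $L_l$-smoothness of the $f_i$ give
\[
\ip{b,\bar u_+}-\frac\mu4\norm{\bar u_+}^2\le\frac{\norm b^2}\mu\le\frac{2L_l^2}{n\mu_g}\norm{\by-\bar\by}^2 .
\]
Given the previous steps, $\zeta$ is the average of $nr$ independent centered vectors, so $\E\norm\zeta^2\le\sigma_g^2/(nr)$. The vector $\bar u_+-h\zeta$ is determined by the previous steps. Hence, by \eqref{eq:step},
\[
\E\ip{\zeta,\bar u_+}=h\,\E\norm\zeta^2\le\frac{\sigma_g^2}{nr\sqrt{L_g\mu_g}} .
\]
Taking expectations in \eqref{eq:pathwise} completes the proof.
\end{proof}

\subsection{Proof of the main result}

Smoothness gives $f(\bar x^0)\le L_gR^2/2$, so \eqref{eq:goal} holds with $N=0$ if $\eps\ge L_gR^2/2$. From now on let $\eps<L_gR^2/2$. Consider the convex set of random matrices
\[
\cK=\big\{\bz:\ \rms{\bar z}\le S,\ \ \rms{\bz-\bar\bz}\le\sqrt{\delta'}\big\},\qquad S=\tfrac43R\sqrt{L_g/\mu_g}.
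\]
We show by induction that, for all $k$,
\begin{equation}\label{eq:invariant}
\bx^k,\bu^k\in\cK,\qquad \E\Phi^k\le\tfrac12R^2+\tfrac9{16}\eps A^k .
\end{equation}
This is clear for $k=0$. Suppose that it holds for $k$. Then $\by\in\cK$ by convexity. It is enough to bound $\E\Phi_+$ and to show that $\bu_+\in\cK$, because $\bx_+\in\cK$ then follows by convexity too.

\subsubsection{Outer loop}
By the choice of $r$ and $\delta'$, the two terms in parentheses in Lemma~\ref{lem:step} are at most $\eps/2$ and $\eps/16$. Since $A_+=A+\alpha$, we get $\E\Phi_+\le\frac12R^2+\frac9{16}\eps A_+$. As $f\ge0$, this implies
\[
\E\norm{\bar u_+}^2\le\frac{R^2+\frac98\eps A_+}{1+\mu A_+}\le\max\Big\{R^2,\frac{9\eps}{4\mu_g}\Big\}\le S^2 .
\]

\subsubsection{Consensus subroutine}
Line 4 of the algorithm says that $\bv+h\bg$ is a convex combination of $\bu$ and $\by$, so it lies in $\cK$. Also, $\rms{\by}\le\sqrt{\delta'}+\sqrt n\,S$. By \eqref{eq:step} and \eqref{eq:grad},
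\[
\rms{\bv-\bar\bv}\le\sqrt{\delta'}+h\rms{\bg}
\le\Big(\frac{L_l}{\sqrt{L_g\mu_g}}+1\Big)\sqrt{\delta'}+\frac{\sqrt n\,M_\xi}{\sqrt{L_g\mu_g}}+\frac{4L_l\sqrt n}{3\mu_g}R
\le\tfrac23\sqrt D .
\]
The last step is a term-by-term comparison with \eqref{eq:D}, using $L_l\ge\sqrt{L_g\mu_g}$. The same inequality shows that $D\ge9\delta'$. Hence Lemma~\ref{lem:mixing} applies with $\ell=\log(D/\delta')>2$, and gives
\[
\rms{\bu_+-\bar\bu_+}\le\tfrac32\sqrt{\delta'/D}\cdot\tfrac23\sqrt D=\sqrt{\delta'} .
\]
Thus $\bu_+\in\cK$, and \eqref{eq:invariant} is proved.

\subsubsection{Counting the iterations}
Put $q=\sqrt{\mu_g/L_g}\le1$. By \eqref{eq:coef}, the ratio $\theta=\alpha/A_+$ satisfies $\theta^2\ge\frac{q^2}4(1-\theta)$. This forces $\theta\ge\frac38q$, since otherwise $\theta^2<\frac9{64}q^2$ while $\frac{q^2}4(1-\theta)>\frac{10}{64}q^2$. So $A/A_+=1-\theta\le e^{-3q/8}$ at every step, and $A^1=1/(2L_g)$.

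Let $\Lambda=\log(4L_gR^2/\eps)$, so that $\Lambda>\log8>2$ and $N=\lfloor3\Lambda/q\rfloor$. Then $\frac38q(N-1)\ge\frac98\Lambda-\frac34\ge\Lambda-\frac12$, and \eqref{eq:invariant} yields
\[
\E f(\bar x^N)\le\frac{R^2}{2A^N}+\frac{9\eps}{16}
\le L_gR^2e^{1/2-\Lambda}+\frac{9\eps}{16}
=\Big(\frac{\sqrt e}4+\frac9{16}\Big)\eps<\eps .
\]
The second inequality in \eqref{eq:goal} holds because $\bx^N\in\cK$. Each step costs $r$ oracle calls per node and $T$ communication rounds, which gives \eqref{eq:oracle} and \eqref{eq:comm}. \qed

\section{Conclusion}

The complexity bounds of \cite{source}, for static and for time-varying graphs, follow from Lemma~\ref{lem:step} and the invariant \eqref{eq:invariant}. The network enters only through Lemma~\ref{lem:mixing}.

The proof also shows that parts of the original setting can be dropped. The worst-case constant $\max_i\sup_\xi L_i(\xi)$, assumed finite in \cite{source}, never appears. The square bracket in \eqref{eq:D} may be replaced by $R^2$. Finally, convexity is used only for $f$ and not for the individual $f_i$, as was observed for a deterministic gradient-tracking method in \cite{mudag}.

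\section*{Appendix}

\begin{proof}[Proof of Lemma~\ref{lem:mixing}]
In both cases $\bv$ is multiplied by a matrix whose rows and columns sum to one, so $\bar u=\bar v$. It remains to bound the factor by which $\norm{\bv-\bar\bv}$ is reduced.

\emph{Time-varying graph.} The procedure runs $m\ge\lfloor\ell/(2\lambda)\rfloor\ge1$ blocks of $\tau$ rounds, and $\lambda(m+1)\ge\ell/2$. By Assumption~\ref{as:mixing}, the factor is at most
\[
(1-\lambda)^m\le(1-\lambda)e^{-\lambda(m-1)}\le(1-\lambda)e^{2\lambda}e^{-\ell/2}\le\tfrac e2\,e^{-\ell/2}<\tfrac32\,e^{-\ell/2}.
\]

\emph{Static graph.} Since $\bW$ is symmetric and $|C_T|\le1$ on $[-1,1]$, the factor is at most $1/C_T(\varphi(1))$. With $\gamma=1/\chi\in(0,2)$ we have
\[
\varphi(1)=1+\frac{2\gamma}{\rho-a}\ge\frac{2+\gamma}{2-\gamma}\ge e^\gamma\ge\cosh\sqrt{2\gamma}.
\]
Also $\ell\sqrt\chi\ge1$, so $T\ge\lfloor\ell\sqrt\chi\rfloor\ge\ell\sqrt\chi/2$. The identity $C_T(\cosh s)=\cosh(Ts)$ and the assumption $\ell\ge2$ now give
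\[
\frac1{C_T(\varphi(1))}\le2e^{-T\sqrt{2\gamma}}\le2e^{-\ell/\sqrt2}\le2e^{1-\sqrt2}\,e^{-\ell/2}<\tfrac32\,e^{-\ell/2}.\qedhere
\]
\end{proof}

\end{document}
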